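# The Number of Membership Queries Needed for Fast Learning of k-Term DNF

Claude

*Autonomous unpublished manuscript*

## Abstract

Blum and Rudich showed that membership queries make DNF formulas with a growing number of terms learnable in polynomial time. Their algorithm asks $n\cdot 2^{O(k)}$ membership queries for $k$ terms and $n$ variables. This paper determines how far the factor $n$ can be reduced.

Assuming local pseudorandom generators of every polynomial stretch, no polynomial-time algorithm learns a growing number of terms with $O(n^{1-\gamma})$ membership queries, for any constant $\gamma>0$. This is tight: we give a deterministic algorithm that learns some growing number of terms in polynomial time within any budget of $n^{1-o(1)}$ membership queries.

Two further results need no assumption. For fixed $k$ and a budget of $1\le q\le n/\log^3 n$ membership queries, the optimal number of equivalence queries with $k$-CNF hypotheses is $n^k/q^{k-1}$, up to polylogarithmic factors. With DNF hypotheses, which Blum and Rudich use, the factor $n$ cannot be reduced. For fixed $k\ge2$, a learner that proposes polynomially many DNF formulas of $o((n/\log n)^{k-1})$ terms needs $\Omega(n)$ membership queries.

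## 1 Introduction

The class of $k$-term DNF formulas is a basic example of the computational value of membership queries. Without them, the standard method treats the target as a $k$-CNF and takes $O(n^k)$ equivalence queries for fixed $k$ [14]. DNF hypotheses can also be used, in time $n^{O(k)}$ [8]. With membership queries, Blum and Rudich [7] removed $k$ from the exponent of $n$. Their running time was $n\cdot k^{O(k)}$, improved to $\mathrm{poly}(n,2^k)$ in the published version. Alman, Nadimpalli, Patel and Servedio [1] later reached $\mathrm{poly}(n)\,2^{\tilde O(\sqrt k)}$. Both algorithms query all $n$ neighbors of a positive example. We ask whether that many queries are needed.

Counting does not answer this question, since the halving algorithm learns the class from $O(kn)$ unrestricted equivalence queries alone. The closest lower bounds concern learners with no membership queries. Hellerstein, Kletenik, Sellie and Servedio [11] showed that such learners cannot learn $\log n$ terms in polynomial time with DNF hypotheses. Daniely and Vardi [10], assuming local pseudorandom generators, ruled out any growing number of terms with any efficiently evaluable hypotheses. Trying all possible answers extends their bound to $O(\log n)$ membership queries. We know of no earlier result that locates the requirement between $\log n$ and $n$. Other trade-offs between the two kinds of query have been studied, with the aim of saving equivalence queries [9] and for automata [5].

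This paper proves the following.

- **DNF hypotheses.** For fixed $k\ge2$, a learner that proposes polynomially many DNF formulas of $o((n/\log n)^{k-1})$ terms needs $\Omega(n)$ membership queries (Theorem 4). So the number used in [7] has the optimal dependence on $n$ for its kind of hypothesis.
- **Arbitrary hypotheses.** Under the assumption of [10], $O(n^{1-\gamma})$ membership queries do not suffice to learn any growing number of terms in polynomial time (Theorem 6).
- **A matching algorithm.** For fixed $k$ and $1\le q\le n$, a deterministic algorithm with $q$ membership queries needs only $\tilde O(n^k/q^{k-1})$ equivalence queries. Its running time is about the square of this bound (Theorem 9). Every budget $q=n^{1-o(1)}$ allows some growing number of terms in time $n^{2+o(1)}$. For instance, $n/2^{\sqrt{\log n}}$ queries allow $(\log n)^{1/6}$ terms.
- **The trade-off.** The hypotheses of this algorithm are $k$-CNF formulas in compressed form. For such hypotheses, fixed $k$ and $q\le n/\log^3n$, the bound $n^k/q^{k-1}$ is unconditionally optimal up to polylogarithmic factors (Theorem 8 and Corollary 14). It interpolates between the $n^k$ of [14] and the linear bound of [7].

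Angluin and Kharitonov [4] used digital signatures to make polynomially many membership queries useless. Their construction needs polynomially many terms. Our reduction adds no terms and uses no signatures: it neutralizes $q$ queries by multiplying the number of variables by $O(kq)$.

All of these results concern the dependence on $n$. Our algorithm's dependence on $k$ is worse than that of [1, 7]. For arbitrary hypotheses we locate the threshold $n^{1-o(1)}$, but we do not determine the best running time below it.

### 1.1 Definitions

Examples are vectors $x\in\{0,1\}^n$ over variables $X_1,\dots,X_n$. For $W\subseteq[n]$, let $x\oplus W$ be $x$ with the bits in $W$ flipped, and write $x\oplus i$ for $x\oplus\{i\}$. The target is $F=T_1+\dots+T_k$, possibly with fewer terms. Let $S(x)$ be the set of $j$ such that $x$ satisfies $T_j$. A formula is *monotone* if no variable in it is negated. A *$k$-CNF* has at most $k$ literals per clause. We write $\log$ for $\log_2$, and $\tilde O$ hides polylogarithmic factors.

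A *membership query* $x$ is answered with $F(x)$. An *equivalence query* $H$ is answered "yes" if $H\equiv F$, and otherwise with a counterexample chosen by a teacher. An *exact learner* is given $n$ and $k$. For every target and teacher, it must obtain "yes" with probability at least $1/2$. Resource bounds are worst-case; expected bounds convert to these by Markov's inequality. In statements about polynomial time, hypotheses must be evaluable in polynomial time.

A *PAC learner with error $\varepsilon$* receives labeled examples from an arbitrary distribution and may ask membership queries. It outputs a hypothesis whose expected error is at most $\varepsilon$. An exact learner with $M$ equivalence queries yields a PAC learner with error $1/10$ and $O(M\log 2M)$ examples: test each hypothesis on fresh examples [2], and repeat the whole run a constant number of times. This multiplies the number of membership queries by a constant.

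### 1.2 High-Level Structure of the Arguments

A negative example is explained by at most $k$ of its bits, one for each term. Blum and Rudich use this observation to find terms. We also use it to limit what a query can reveal. If the target combines many independent blocks, then at most $k$ blocks are individually needed to answer any one query. A learner with $q$ queries therefore receives no help on most blocks once there are many more than $kq$ of them.

The algorithm cannot afford even one membership query per counterexample, or per variable. Each positive counterexample supplies a set of at most $k$ claims of the form "term $j$ contains this literal," at least one of which is false. We store these sets as edges of a hypergraph. When a smaller set of claims lies in many edges, we tentatively assume that it contains a false claim. Membership queries are spent only when such an assumption leads to a negative counterexample. They then shorten many edges at once.

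The bookkeeping is an online form of the hypergraph container algorithm [6, 13], which originates in [12]. The levels, the degree thresholds and the step that shortens edges come from that work. Here the edges arrive adaptively, and the sets of high degree must define a hypothesis.

## 2 Preliminaries

We start with Lemma 3 of [7], extended from single bits to blocks.

**Lemma 1** *Let $x$ be a negative example of a $k$-term DNF, and let $W_1,\dots,W_m$ be disjoint sets of indices. At most $k$ of the examples $x\oplus W_i$ are positive.*

**Proof:** For each term choose an index at which $x$ violates it. If $W_i$ contains no chosen index, then $x\oplus W_i$ is negative. ■

**Corollary 2** *Given any example $a$ and a negative example $y$ of $F$, one can find with $O(k^2\log n)$ membership queries a set $W\subseteq\{i:a[i]\ne y[i]\}$ such that $|W|\le k$ and $a\oplus W$ is negative.*

**Proof:** Start with $W=\{i:a[i]\ne y[i]\}$. While $|W|>k$, split $W$ into $k+1$ nearly equal parts. By Lemma 1, some part can be dropped with $a\oplus W$ remaining negative, and $k+1$ queries find one. Each round removes at least a $1/(2k+2)$ fraction of $W$. ■

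Next let $G_1,\dots,G_m$ be monotone formulas on disjoint blocks of $\nu$ variables, with $G_i=T_{i,1}+\dots+T_{i,k}$. Terms may be empty or repeated. Their *product* is the monotone $k$-term DNF

$$F=\sum_{j=1}^k T_{1,j}T_{2,j}\cdots T_{m,j}.$$

For $z\in\{0,1\}^\nu$, let $z^{(i)}$ be the example that equals $z$ on block $i$ and $1$ elsewhere. Then $F(z^{(i)})=G_i(z)$. Let $F_{-i}(x)$ be the value of $F$ after block $i$ of $x$ is set to all ones. The function $F_{-i}$ does not depend on $G_i$. Call block $i$ *pivotal* for $x$ if $F_{-i}(x)\neq F(x)$.

**Corollary 3** *At most $k$ blocks are pivotal for any example.*

**Proof:** By monotonicity, a positive example has no pivotal block. For a negative example, apply Lemma 1 with $W_i$ the set of its zeros in block $i$. ■

## 3 DNF Hypotheses

We treat DNF hypotheses first, since a direct argument gives a linear bound.

**Theorem 4** *Let $2\le s\le k$ and $n\ge4k$. Suppose an exact learner for $k$-term DNF asks at most $q$ membership queries and $M$ equivalence queries. Suppose also that each hypothesis is a DNF with at most*

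$$K=\left(\frac{n}{4s\ln(8sM)}\right)^{s-1}$$

*terms. Then $q\ge kn/(64s^2(1+\ln s))$.*

**Proof:** Let $g=\lfloor k/s\rfloor$. Use $g$ variables as selectors, and call the other $N=n-g$ variables main. Note that $N\ge n/2$ and $gN\ge kn/(4s)$. For each $h\in[g]$, color the main variables independently and uniformly with $s$ colors.

The target has one term for each $h$ and each color. This term requires the selectors to form the $h$th unit vector, and requires every main variable of that color in coloring $h$ to be $1$. Write $\langle h,Z\rangle$ for the example with these selectors whose main zeros are $Z$. It is negative exactly when $Z$ contains all $s$ colors in coloring $h$. Examples not of this form are negative.

Suppose $q$ is below the stated bound. Consider a game in which colors are exposed only as follows. On a membership query $\langle h,Z\rangle$, we expose colors of $Z$ in coloring $h$ one at a time, until all $s$ colors have appeared in $Z$ or $Z$ is exhausted. By the coupon collector bound, this exposes at most $s(1+\ln s)$ new colors in expectation. So with probability at least $7/8$, fewer than $gN/2$ colors are ever exposed.

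On an equivalence query $H$, choose a coloring $h$ whose set $U$ of unexposed variables has size $u>N/2\ge n/4$. Stop the game if there is none. If $H$ rejects $\langle h,Z\rangle$ for some $Z\subseteq U$ of size $s-1$, return that example. It is certainly positive.

Otherwise, one term of $H$ accepts at least a $1/K$ fraction of these examples. Let $W$ be the union of the corresponding sets $Z$. The same term accepts $\langle h,W\rangle$, and

$$\left(\frac{|W|}{u}\right)^{s-1}\ge\binom{|W|}{s-1}\Big/\binom{u}{s-1}\ge\frac1K .$$

Thus $|W|\ge s\ln(8sM)$. Return $\langle h,W\rangle$ as a negative counterexample, without exposing anything. The history depends only on the learner's coins and the exposed colors. So this answer is false with probability at most $se^{-|W|/s}\le1/(8M)$.

With probability at least $3/4$, the game is not stopped and all answers are true. No answer is "yes." A legal teacher can follow the game for as long as it continues truthfully. Hence for some target the learner succeeds with probability at most $1/4$, a contradiction. ■

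Taking $s=k$ gives the bound in the introduction. Taking $s$ constant shows that a learner that writes out DNF hypotheses and runs in time $f(k)n^c$ needs $\Omega_c(kn)$ membership queries, provided $k\ge c+3$ and $n$ is large in terms of $k$.

## 4 More General Hypotheses

Both bounds in this section use the product construction. The first is computational and the second is unconditional.

### 4.1 Removing membership queries

**Theorem 5** *Let $A$ be a PAC learner with error $\varepsilon$ for monotone $k$-term DNF on $n\ge m\nu$ variables, using $t$ examples and $q$ membership queries. Let $\mu$ be a distribution over pairs $(G,\mathcal D)$, where $G$ is a monotone DNF with $k$ terms on $\nu$ variables and $\mathcal D$ is a distribution over its examples.*

*Then there is a learner with no membership queries that, given $t$ examples from a pair drawn from $\mu$, has expected error at most $\varepsilon+kq/m$. It runs $A$ once with polynomial overhead, draws $m-1$ pairs from $\mu$, and draws at most $t$ examples from them.*

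**Proof:** Choose $i\in[m]$ uniformly and regard the unknown pair as $(G_i,\mathcal D_i)$. Draw the other pairs $(G_j,\mathcal D_j)$ independently from $\mu$, and let $F$ be the product.

To give $A$ an example, choose $j\in[m]$ uniformly, take $z$ from $\mathcal D_j$, and supply $z^{(j)}$ with label $G_j(z)$. When $j=i$, use one of the given examples. Answer membership queries with $F_{-i}$, which is known. If $A$ outputs $H$, output $z\mapsto H(z^{(i)})$. Cut off any computation that exceeds the resource bounds of $A$.

Compare this with the ideal run, in which membership queries are answered with $F$. In the ideal run, $i$ is independent of the $m$ pairs and of everything $A$ sees. So the expected error on block $i$ equals the expected error on the mixture of all blocks, which is at most $\varepsilon$. By Corollary 3, block $i$ is pivotal for some query of the ideal run with probability at most $kq/m$. If it is pivotal for none, the two runs coincide. ■

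We apply this under the following assumption, which is the main assumption of [10].

**Local generator assumption.** *For every constant $\rho>1$ there are a constant $d$ and a predicate $P:\{0,1\}^d\to\{0,1\}$ with the following property. Draw a uniform seed $u\in\{0,1\}^\nu$ and $\nu^\rho$ independent uniform $d$-tuples $(i_1,\dots,i_d)$ of distinct indices. Given the tuples, no probabilistic polynomial-time algorithm distinguishes the bits $P(u_{i_1},\dots,u_{i_d})$ from uniform bits with advantage greater than $1/3$.*

**Theorem 6** *Under the local generator assumption, for all constants $c,\gamma>0$ there is a constant $k$ with the following property. No polynomial-time PAC learner with error $1/10$ learns monotone $k$-term DNF from $O(n^c)$ examples and $O(n^{1-\gamma})$ membership queries.*

*Consequently, if $k(n)\to\infty$, no polynomial-time exact or PAC learner for $k(n)$-term DNF uses only $O(n^{1-\gamma})$ membership queries.*

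**Proof:** Fix integers $a>1/\gamma$ and $\rho>\max(1,ac)$. Take $d$ and $P$ from the assumption, and let $k=2^d$.

We encode the generator as a learning problem in the manner of [10]. A tuple $(i_1,\dots,i_d)$ becomes the example on $d\nu$ variables $X_{h,i}$ whose zeros are exactly $X_{1,i_1},\dots,X_{d,i_d}$. For each $\beta\in P^{-1}(1)$, form the conjunction of all $X_{h,i}$ with $u_i\ne\beta_h$. The example satisfies this term exactly when $(u_{i_1},\dots,u_{i_d})=\beta$. So the disjunction $G_u$ of these terms computes the output bit. Repeat terms until there are $k$. A uniform seed and uniform tuples define an efficiently samplable $\mu$.

Suppose the learner exists. Apply Theorem 5 with $n=\nu^a$ and $m=\lfloor n/(d\nu)\rfloor$ blocks of size $d\nu$. Since $m=\Theta(n^{1-1/a})$, we have $kq/m=o(1)$. We obtain a polynomial-time learner without membership queries that has error $1/10+o(1)$ and uses fewer than $\nu^\rho$ examples.

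Train it on the initial output bits, and accept if it predicts the last bit correctly. This test accepts the generator with probability at least $9/10-o(1)$. It accepts uniform bits with probability $1/2$. This contradicts the assumption.

For the last statement, a polynomial-time learner for $k(n)$ terms gives a PAC learner using $O(n^c)$ examples for one fixed $c$. For large $n$ it learns the class just constructed. ■

### 4.2 CNF hypotheses

Within one block we use Angluin's method of approximate fingerprints [3], as in [11].

**Lemma 7** *Let $H$ be a CNF on $\nu$ variables with at most $K$ clauses, and let $w=\lceil\log K\rceil+1$. Either $H$ rejects an example with at most $w$ zeros, or it accepts an example with at least $\nu/2$ zeros.*

**Proof:** Discard tautological clauses. If some clause has at most $w$ unnegated variables, set these to $0$ and all others to $1$. Otherwise a uniform example falsifies $H$ with probability at most $K2^{-w-1}\le1/4$, and it has at least $\nu/2$ zeros with probability at least $1/2$. ■

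**Theorem 8** *There is an absolute constant $C_0$ such that the following holds for $n,K\ge2$ and $\Lambda=C_0k^2\log n\log K$. Suppose an exact learner for monotone $k$-term DNF asks at most $q$ membership queries, where $1\le q\le n/\Lambda$. Suppose each hypothesis is equivalent to a CNF with at most $K$ clauses. Then in the worst case the learner asks at least $q\,(n/(\Lambda q))^k$ equivalence queries.*

**Proof:** Let $m=4kq$, $\nu=\lfloor n/m\rfloor$ and $p=2(k+1)\ln n/\nu$, and take $w$ from Lemma 7. For $C_0$ large enough,

$$16wp\le\Lambda q/n\le1.$$

Form each $G_i$ by placing each of its $\nu$ variables in each of its $k$ terms independently with probability $p$. The target $F$ is the product.

Given $H$ and $i$, apply Lemma 7 to $z\mapsto H(z^{(i)})$ by a fixed rule. Call the resulting $z^{(i)}$ the *candidate* in block $i$. For fixed $H$, we claim that it fails to be a counterexample with probability at most $\delta=(wp)^k$. An example with at most $w$ zeros violates all $k$ terms with probability at most $(wp)^k$. An example with at least $\nu/2$ zeros satisfies some term with probability at most $ke^{-p\nu/2}\le n^{-k}\le\delta$. This proves the claim.

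The teacher keeps a current block, initially the first. It answers an equivalence query with the candidate in that block if this is a counterexample. If not, it abandons the block and tries the next. Once all blocks are abandoned, it answers in any legal way. The learner can succeed only after all blocks are abandoned.

For each $i$, define a *shadow run* with the same coins and two changes. Membership queries are answered with $F_{-i}$, and candidates in block $i$ are returned unchecked. Stop this run if the learner breaks any of its stated restrictions. The shadow run is independent of $G_i$.

Let $L=\lfloor1/(8\delta)\rfloor\ge1/(16\delta)$. Call $i$ *unlucky* if one of the first $L$ candidates in block $i$ of its shadow run is not a counterexample. This has probability at most $1/8$. By Markov's inequality, with probability at least $3/4$ fewer than $m/2$ blocks are unlucky. Fix an outcome in which this holds and the learner succeeds.

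By Corollary 3, at most $kq=m/4$ blocks are pivotal for some membership query of the real run. So at least $m/4$ blocks are neither pivotal nor unlucky. For each such block, the real run agrees with the shadow run until the block is abandoned. Hence at least $L$ equivalence queries are answered from it. The total is at least

$$kqL\ \ge\ \frac{q}{(16wp)^k}\ \ge\ q\left(\frac n{\Lambda q}\right)^k. \qquad ■$$

## 5 A Matching Algorithm

This section proves the following theorem. The target need not be monotone.

**Theorem 9** *For every integer $1\le b\le n$, a deterministic algorithm exactly learns $k$-term DNF using*

- *$2^{O(k^4)}(n/b)\log n$ membership queries,*
- *$2^{O(k^4)}nb^{k-1}$ equivalence queries, and*
- *time $2^{O(k^4)}(nb^{k-1})^2\log^{O(1)}n$.*

*Each hypothesis is equivalent to a $k$-CNF. It is submitted in a form that can be written down and evaluated in time $2^{O(k^2)}nb^{k-1}\log^{O(1)}n$.*

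We first describe how edges are stored. We then show how to learn from a guess about the terms, and finally how to find a good guess.

### 5.1 Storing the edges

Let $V$ be a set of $N$ vertices and let $r\ge1$. For each *level* $\ell\in[r]$ we keep a family $\mathcal E_\ell$ of $\ell$-subsets of $V$, called *edges*. We also keep a family $\mathcal B_\ell$ of nonempty sets of size at most $\ell$, called *blocked*. All families start empty. Let $d_\ell(C)$ be the number of edges in $\mathcal E_\ell$ that contain $C$. A set is *free* if it contains no blocked set of any level.

**Procedure Insert$(\ell,\mathcal A)$:** *Here $\mathcal A$ is a family of $\ell$-sets, none containing a member of $\mathcal B_1\cup\dots\cup\mathcal B_\ell$.*

1. *Add $\mathcal A$ to $\mathcal E_\ell$.*
2. *For each nonempty $C\notin\mathcal B_\ell$ with $d_\ell(C)\ge b^{\ell-|C|}$, put $C$ in $\mathcal B_\ell$ and delete all edges containing $C$ from the levels above $\ell$.*
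3. *For every $j$, remove from $\mathcal B_j$ each $C$ with $d_j(C)<b^{j-|C|}/2$.*

The procedure is called only through two operations.

- **Add**$(e)$, for a free $r$-set $e$, calls Insert$(r,\{e\})$.
- **Reduce**$(C,j)$, for $C\in\mathcal B_j$ with $|C|<j$, calls Insert$(j-|C|,\ \{e\setminus C: C\subseteq e\in\mathcal E_j\})$.

**Lemma 10** *Both operations meet the requirement of Insert, and the edges they insert are not already present. Between operations, the following hold for every level $\ell$ and every $C$ with $1\le|C|\le\ell$.*

*(i) If $C\in\mathcal B_\ell$ then $d_\ell(C)\ge b^{\ell-|C|}/2$. Otherwise $d_\ell(C)<b^{\ell-|C|}$.*

*(ii) No edge of level $\ell$ contains a set blocked at a lower level.*

*(iii) $d_\ell(C)\le(r-\ell+1)\,b^{\ell-|C|}$.*

**Proof:** Use induction on the number of operations. Add meets the requirement because $e$ is free, and Reduce meets it by (ii). By (i), an $\ell$-set is in $\mathcal B_\ell$ exactly when it is in $\mathcal E_\ell$. So the inserted edges are not already present.

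Steps 2 and 3 restore (i). The requirement of Insert and Step 2 preserve (ii).

For (iii), suppose $d_\ell(C')$ increases. Then $C'$ lies in an inserted edge, so $C'\notin\mathcal B_\ell$ and its old degree is below $b^{\ell-|C'|}$. Add raises this degree by one, to at most $b^{r-|C'|}$. Reduce$(C,j)$, with $\ell=j-|C|$, raises it by

$$d_j(C\cup C')\le(r-j+1)\,b^{\ell-|C'|}\le(r-\ell)\,b^{\ell-|C'|}. \qquad ■$$

The next lemma gives the trade-off.

**Lemma 11** *Let $\lambda=(1+r2^r)^r$. Any sequence of operations makes at most $\lambda Nb^{\ell-1}$ edge insertions at level $\ell$. It contains at most $\lambda Nb^{r-1}$ Add operations and at most $2\lambda N/b$ Reduce operations.*

**Proof:** Let $A_\ell$ count the insertions at level $\ell$. By (iii) applied to single vertices, that level never holds more than $rNb^{\ell-1}$ edges. It remains to count deletions.

Suppose $C$ becomes blocked at level $j<r$. Since the last time it was unblocked there, or since the start, at least $b^{j-|C|}/2$ edges containing it have been inserted at level $j$. Each insertion is counted at most once for each of its $2^j$ subsets. Summing over all blocking events at level $j$ gives

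$$\sum b^{j-|C|}\le2^{j+1}A_j\le2^rA_j.$$

By (iii), each such event deletes at most $rb^{\ell-|C|}$ edges from a level $\ell>j$. Therefore

$$A_\ell\le rNb^{\ell-1}+r2^r\sum_{j<\ell}b^{\ell-j}A_j.$$

Put $\alpha_\ell=A_\ell/(Nb^{\ell-1})$. Then $\alpha_\ell\le r2^r(1+\sum_{j<\ell}\alpha_j)$, so $1+\sum_\ell\alpha_\ell\le\lambda$ by induction.

The number of Add operations is $A_r$. By (i), a Reduce into level $\ell$ inserts at least $b^\ell/2$ edges. So there are at most $\sum_\ell2A_\ell/b^\ell\le2\lambda N/b$ Reduce operations. ■

**Lemma 12** *Let $P$ be free with $|P|<r$. There are at most $r^32^rb$ vertices $v\notin P$ such that $\{v\}$ is free but $P\cup\{v\}$ is not.*

**Proof:** Each such $v$ has $C\cup\{v\}\in\mathcal B_\ell$ for some nonempty $C\subseteq P$ and some $\ell$. Fix one of the at most $r2^{r-1}$ pairs $(C,\ell)$. By (iii),

$$\sum_{v\notin C}d_\ell(C\cup\{v\})\le r\,d_\ell(C)\le r^2b^{\ell-|C|}.$$

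By (i), each blocked set $C\cup\{v\}$ contributes at least $b^{\ell-|C|-1}/2$ to this sum. So the pair accounts for at most $2r^2b$ vertices. ■

### 5.2 Learning from a guess

A *guess* consists of a set $J\subseteq[k]$ and, for each $j\in J$, an example $a_j$ and a set $R_j\subseteq[n]$. We call $a_j$ an *anchor*. The intention is that $a_j$ satisfies $T_j$ and that $R_j$ lists some variables of $T_j$. Nothing in this subsection requires that to be true.

Let $r=|J|$ and $V=J\times[n]$. A *transversal* is a subset of $V$ with exactly one vertex $(j,i)$ for each $j\in J$. Define

$$D(x)=\{(j,i)\in V:x[i]\ne a_j[i]\},$$

$$I=\{(j,i)\in V:i\in R_j\text{ or }F(a_j\oplus i)=0\}.$$

One membership query decides whether a given vertex is in $I$. We never compute all of $I$. The hypothesis is

$$H(x)=0\iff D(x)\text{ contains a free transversal.}$$

This is an $r$-CNF. Each free transversal $e$ contributes the clause "$x[i]=a_j[i]$ for some $(j,i)\in e$."

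**Procedure Trial:** *Start with the empty structure of Section 5.1. Repeatedly ask the equivalence query $H$, and act on the answer as follows.*

1. *On "yes," stop.*
2. *On a positive counterexample $x$: if $r=0$, return $x$. Otherwise find a free transversal $e\subseteq D(x)$, label it with $x$, and call Add$(e)$.*
3. *On a negative counterexample $y$:*
   - *For each $j\in J$, apply Corollary 2 to $a_j$ and $y$ to get a set $W_j$. Look for $i\in W_j$ with $(j,i)\in I$. If there is none, return $(j,W_j)$.*
   - *The vertices found form a transversal in $D(y)\cap I$. Since $H(y)=1$, it contains some $C\in\mathcal B_\ell$.*
   - *If $|C|<\ell$, call Reduce$(C,\ell)$, giving each new edge $e\setminus C$ the label of $e$. If $|C|=\ell$, then $C$ is an edge; return its label.*

**Lemma 13** *For every guess, Trial ends in one of three ways.*

*(A) It receives "yes."*

*(B) It returns a positive example $x$ such that $D(x)\cap I$ contains a transversal.*

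*(C) It returns $(j,W)$ such that $|W|\le k$, the example $a_j\oplus W$ is negative, and $(j,i)\notin I$ for all $i\in W$.*

*It obeys the bounds of Theorem 9 with $2^{O(k^2)}$ in place of $2^{O(k^4)}$.*

**Proof:** The case $r=0$ is immediate, so let $r\ge1$. Every round but the last performs Add or Reduce. Membership queries occur only in Step 3, which uses $O(k^3\log n)$ of them. Lemma 11 with $N\le kn$ gives termination and both query bounds.

The properties in (C) hold by construction. For (B), an edge labeled $x$ arises from a transversal in $D(x)$ by removing vertices of $I$. If the edge itself lies in $I$, so does that whole transversal.

We represent $H$ by the anchors and the table of blocked sets. Every blocked set lies in a current edge, so the table has $2^{O(k)}nb^{k-1}$ entries.

To search $D(x)$ for a free transversal, let $t=r^32^rb$. For each $j$, list the first $t+1$ vertices $(j,i)\in D(x)$ that are free as singletons, or all of them if there are fewer. Suppose a free transversal in $D(x)$ uses an unlisted vertex for $j$. Then list $j$ is full, and by Lemma 12 some listed vertex can replace the unlisted one. So it suffices to try the at most $(t+1)^r$ listed transversals. Since $b^k\le nb^{k-1}$, this evaluates $H$ and finds the edge for Step 2 within the stated time.

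Finally, for each level and each subset of an edge there, keep its degree and the list of edges containing it. An insertion or deletion changes at most $2^r$ such records, and Lemma 11 bounds the number of insertions. The total time bound follows. ■

### 5.3 Finding a good guess

We search a tree of guesses, running Trial once at each node. The root has $J=\emptyset$. The children of a node depend on the outcome of its trial.

After outcome (B) with example $x$, there is one child for each nonempty $\sigma\subseteq[k]\setminus J$.

- **Open:** add $\sigma$ to $J$, with $a_h=x$ and $R_h=\emptyset$ for all $h\in\sigma$.

After outcome (C) with $(j,W)$, let $a=a_j$ and $\sigma=\{h\in J:a_h=a\}$. For each $i\in W$ and each $\tau$ with $j\in\tau\subseteq\sigma$, there are up to two children.

- **Record:** add $i$ to $R_h$ for all $h\in\tau$.
- **Move** (if $\tau\ne\sigma$): remove $\tau$ from $J$, and set $a_h=a\oplus i$ for all $h\in\sigma\setminus\tau$.

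A Move plays the role of one step of the Random-sweep procedure of [7]. Here the step is taken only when a trial calls for it.

**Algorithm Learn:** *Explore this tree to depth $k^3$, and stop as soon as a trial receives "yes."*

**Proof of Theorem 9:** Each node has at most $k2^{k+1}$ children, so there are $2^{O(k^4)}$ trials. Lemma 13 gives the resource bounds. We must show that some trial succeeds.

Call a guess *sound* if, for every $j\in J$,

- $S(a_j)=\{h\in J:a_h=a_j\}$, and
- $T_j$ mentions $X_i$ for every $i\in R_j$.

The root is sound. In a sound guess, $a_j$ satisfies $T_j$, and $(j,i)\in I$ implies that $T_j$ mentions $X_i$. Hence any $x$ with $(j,i)\in D(x)\cap I$ violates $T_j$. We now choose a sound child of every sound node whose trial fails.

In outcome (B), $x$ is positive and violates $T_j$ for every $j\in J$. So $S(x)$ is nonempty and disjoint from $J$. Open with $\sigma=S(x)$ is sound.

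In outcome (C), $\sigma=S(a)$. Since $a$ satisfies $T_j$ and $a\oplus W$ does not, $T_j$ mentions $X_i$ for some $i\in W$. Since $(j,i)\notin I$, we know that $i\notin R_j$ and that $a\oplus i$ is positive. Let $\tau$ be the set of $h\in\sigma$ such that $T_h$ mentions $X_i$. If $S(a\oplus i)\subseteq\sigma$, then $S(a\oplus i)=\sigma\setminus\tau\neq\emptyset$, and we choose Move. Otherwise we choose Record. In either case the chosen child is sound.

It remains to bound the length of this path. The distinct anchors satisfy disjoint nonempty sets of terms. Open increases their number and nothing decreases it, so there are at most $k$ Open steps. A Move strictly shrinks its anchor's set of terms, so each anchor moves at most $k-1$ times. Thus there are at most $k^2$ Open and Move steps together, each placing an anchor at some example $a$.

While the anchor stays at $a$, each of its Record steps uses an index $i$ for which $a\oplus i$ satisfies a term outside $S(a)$. Lemma 1, applied to those terms, allows at most $k-1$ such indices. No index is used twice, because it is recorded at once for every term of $S(a)$ that mentions it.

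The path therefore has at most $k^2+k^2(k-1)=k^3$ steps. It can end only in outcome (A). ■

We finish by comparing the algorithm with the lower bounds. Let $c_k(n/b)\log n$, with $c_k=2^{O(k^4)}$, be the bound on membership queries in Theorem 9. The choice $b=\lceil c_kn\log n/q\rceil$ respects a budget of $q$ queries whenever $b\le n$.

**Corollary 14** *Fix $k$, and let $1\le q\le n/\log^3n$. With $q$ membership queries and $k$-CNF hypotheses, the optimal number of equivalence queries for $k$-term DNF is $n^k/q^{k-1}$ up to a factor $\log^{O(k)}n$. This holds for both deterministic and randomized learners.*

**Proof:** For the lower bound, use Theorem 8 with $K=(2n+1)^k$. For the upper bound, use Theorem 9 if $b\le n$. Otherwise $q=O(\log n)$, and the $O(n^k)$ bound of [14] suffices. This upper bound holds for all $q\le n$. ■

**Corollary 15** *For every $q(n)=n^{1-o(1)}$ there is $k(n)\to\infty$ such that Learn, given $k$ and $q$, learns $k(n)$-term DNF in time $n^{2+o(1)}$ with at most $q(n)$ membership queries, for large $n$. Under the local generator assumption, no budget $O(n^{1-\gamma})$ with constant $\gamma>0$ allows polynomial time for any $k(n)\to\infty$.*

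**Proof:** Write $n/q\le n^\eta$ with $0<\eta=o(1)$, and take $k=\lfloor\min\{\eta^{-1/2},(\log n)^{1/6}\}\rfloor$. Then

$$2^{O(k^4)}b^{2k}\le2^{O(k^5)}(\log n)^{2k}\,n^{2k\eta}=n^{o(1)}.$$

So $b\le n$ for large $n$, and Theorem 9 gives the first statement. The second is Theorem 6. ■

## References

[1] J. Alman, S. Nadimpalli, S. Patel, and R. Servedio. Faster exact learning of k-term DNFs with membership and equivalence queries. arXiv:2507.20336, 2025.

[2] D. Angluin. Queries and concept learning. *Machine Learning*, 2:319–342, 1988.

[3] D. Angluin. Negative results for equivalence queries. *Machine Learning*, 5:121–150, 1990.

[4] D. Angluin and M. Kharitonov. When won't membership queries help? In *Proceedings of STOC*, pages 444–454, 1991.

[5] J. Balcázar, J. Díaz, R. Gavaldà, and O. Watanabe. The query complexity of learning DFA. *New Generation Computing*, 12:337–358, 1994.

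[6] J. Balogh, R. Morris, and W. Samotij. Independent sets in hypergraphs. *Journal of the AMS*, 28:669–709, 2015.

[7] A. Blum and S. Rudich. Fast learning of k-term DNF formulas with queries. Manuscript, November 1991, whose numbering we follow. Published version in *Journal of Computer and System Sciences*, 51:367–373, 1995.

[8] A. Blum and M. Singh. Learning functions of k terms. In *Proceedings of COLT*, pages 144–153, 1990.

[9] N. Bshouty, S. Goldman, T. Hancock, and S. Matar. Asking questions to minimize errors. *Journal of Computer and System Sciences*, 52:268–286, 1996.

[10] A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. In *Proceedings of COLT*, 2021. arXiv:2101.08303.

[11] L. Hellerstein, D. Kletenik, L. Sellie, and R. Servedio. Tight bounds on proper equivalence query learning of DNF. In *Proceedings of COLT*, 2012. arXiv:1111.1124.

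[12] D. Kleitman and K. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics*, 41:167–172, 1982.

[13] D. Saxton and A. Thomason. Hypergraph containers. *Inventiones Mathematicae*, 201:925–992, 2015.

[14] L. G. Valiant. A theory of the learnable. *Communications of the ACM*, 27:1134–1142, 1984.
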